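# Variational Dynamic Programming for Linear Systems with Convex Costs: Contraction, Stability and Near-Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational dynamic programming, introduced by Lambert, Bach and Bonnabel, fits a Gaussian to the exponentiated value function at each step of the Bellman recursion. This leads to an implicit Riccati equation. We develop its global theory for linear dynamics, a quadratic terminal cost, and arbitrary coercive convex stage costs of at most exponential growth. No smoothness, strong convexity or small temperature is needed. When the center of the Gaussian is fixed, the variational Riccati map contracts the Riemannian metric of positive definite matrices. It has a fixed point if and only if the system is stabilizable, and this point is then globally attracting and stabilizing. When the centers follow a nominal trajectory, they solve a strictly monotone equation, which a splitting method solves from any initialization. If the Gaussian process noise is below an explicit threshold, the resulting policy is within $\varepsilon d$ per step of the best affine Gaussian policy, where $\varepsilon$ is the temperature and $d$ the state dimension. The constant in this bound is optimal. For even costs, convergence and stability persist for odd nonlinear dynamics in a small sector around a linear system. Stability can fail for general nonlinear dynamics.

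## I. INTRODUCTION

We study the discrete-time system
$$x_{k+1}=Ax_k+Bu_k+\nu_k,\qquad \nu_k\sim\mathcal N(0,C),\tag{1}$$
with state $x_k\in\mathbb R^d$, control $u_k\in\mathbb R^m$, independent noises, $C\succeq0$, and a known $x_0$. We write $z=(x,u)\in\mathbb R^n$ with $n=d+m$, $F=[A\ \ B]$, and $|x|_P^2=x^\top Px$. The operator norm is $\|\cdot\|$.

### A. Entropy-Regularized Control

Given a horizon $T$ and a temperature $\varepsilon>0$, a random policy $\pi$ has cost
$$J_\varepsilon(\pi)=\mathbb E\Big[\sum_{k=0}^{T-1}\big(\ell_k(z_k)+\varepsilon\log\pi_k(u_k\mid\text{past})\big)+L(x_T)\Big],\tag{2}$$
where $L(x)=\frac12|x-\alpha_T|^2_{P_T}$ and $P_T\succ0$. We denote by $J_0$ the same cost without the entropy term. The objective of [1] also includes the entropy of the transitions, which is a constant for (1).

**Standing assumption.** Each stage cost $\ell:\mathbb R^n\to\mathbb R$ is convex, tends to $+\infty$ at infinity, and satisfies $|\ell(z)|\le ce^{c|z|}$ for some $c$.

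This covers norms and their powers, as well as finite penalties for saturation or dead zones. Coercivity plays the role of the conditions $Q,R\succ0$ of the linear quadratic regulator (LQR).

### B. Variational Dynamic Programming

Let $V_k$ be the value function of (2). The method of [1] replaces $\exp(-V_{k+1}/\varepsilon)$ by a multiple of the Gaussian $\mathcal N(\alpha_{k+1},\varepsilon P_{k+1}^{-1})$. It then fits a joint Gaussian $q_k=\mathcal N(\mu_k,\Sigma_k)$ on $(x,u)$ in Kullback-Leibler (KL) divergence. For (1), this amounts to
$$\min_{\mu,\Sigma}\ \mathbb E_{\mathcal N(\mu,\Sigma)}\Big[\ell_k(z)+\tfrac12|Fz-\alpha_{k+1}|_{P_{k+1}}^2\Big]-\frac\varepsilon2\log\det\Sigma.\tag{3}$$
The $x$-marginal of $q_k$ defines $(\alpha_k,P_k)$, and the conditional $q_k(u\mid x)$ is the policy. In [1] the principle is worked out for control-affine dynamics with quadratic costs, shown to recover LQR, and tested on a pendulum.

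### C. Considered Problem

The Riccati equation of LQR converges, stabilizes the system and gives an optimal policy [2]. We ask which of these properties survive in (3). There are two obstacles.

First, the cost is averaged under the Gaussian that is being sought. The resulting Riccati map does not preserve the matrix order, so the usual comparison arguments fail.

Second, the fit is weighted by $q_k$, which is not the law of the controlled process, and each step ignores all earlier times. A good fit under $q_k$ therefore need not give a good policy.

Both obstacles are removed by one property of the scheme: the image of $q_k$ under $F$ always has a smaller covariance than the Gaussian that represents $V_{k+1}$.

### D. Related Works

*a) On contraction of Riccati maps.* Bougerol [3] proved that the classical Riccati map contracts the Riemannian metric. There are extensions to risk-sensitive equations [4] and, in Thompson's metric, to order-preserving generalized Riccati flows [5]. In these works the cost is quadratic. Here the weights are an unknown nonlinear function of the solution.

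*b) On Gaussian variational inference.* The stationarity equations are classical [6], and the objective is convex in a square root of the covariance when the target is log-concave [7]. Combining convexity with a coupling of two Gaussians is the basis of [8]. We borrow this idea, with an affine-invariant coupling. Lai and Chen [9] prove affine-invariant convergence of Fisher-Rao methods for one fixed, smooth, strongly log-concave target. We study instead how the optimal Gaussian depends on the previous one, in a recursion of the type introduced in [10].

*c) On approximate dynamic programming.* Maximum entropy differential dynamic programming [11] uses Taylor expansions. The methods of [12], [13] use sigma points, and [13] proves local convergence when the smoothing covariances are prescribed. General bounds for fitted value iteration involve concentrability coefficients [14]. We know of no earlier convergence or performance guarantee for the recursion of [1] outside the linear quadratic case. Our algorithm is Douglas-Rachford splitting [15], which was applied to deterministic convex control in [16].

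### E. Main Contributions and Paper Organization

All results are under the standing assumption, with exact Gaussian expectations.

- In Section II, we prove a dissipation inequality for the variational Riccati map. For a fixed center, it extends Bougerol's contraction theorem and Kalman's convergence theorem from quadratic to convex costs.
- Still in Section II, we treat even costs with odd dynamics that are close to linear but possibly discontinuous. For quadratic costs this is the equation of [1], and the allowed nonlinearity does not depend on the temperature.
- In Section III, we center the Gaussians on a nominal trajectory. We prove that it exists, is unique, and is computed by a globally convergent method.
- Still in Section III, under a bound on the noise, we show that the policy loses at most $\varepsilon d$ per step against affine Gaussian policies. No condition number or concentrability coefficient appears.
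- In Section IV, we show that this bound is sharp. We also show that stability can fail for nonlinear dynamics, and that the original rule for the centers can fail for costs that are not even.

## II. CONTRACTION OF THE VARIATIONAL RICCATI MAP

### A. The Variational Riccati Map

For $Z\sim\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$, let $\Phi(\mu,\Sigma)=\mathbb E\,\ell(Z)$ and
$$g=\mathbb E\,\nabla\ell(Z),\qquad H=\mathbb E\big[\nabla\ell(Z)(Z-\mu)^\top\big]\Sigma^{-1}.\tag{4}$$
The gradient of $\ell$ exists almost everywhere and grows at most exponentially. The function $\Phi$ is smooth, with $\nabla_\mu\Phi=g$ and $\nabla_\mu^2\Phi=2\nabla_\Sigma\Phi=H$. Thus $H$ is the averaged Hessian of $\ell$.

Write $P$ for $P_{k+1}$. The part of (3) that depends on $\Sigma$ is
$$\Psi(\mu,\Sigma;P)=\Phi(\mu,\Sigma)+\tfrac12\operatorname{tr}(F^\top PF\Sigma)-\tfrac\varepsilon2\log\det\Sigma,$$
and it is stationary in $\Sigma$ when
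$$\varepsilon\Sigma^{-1}=H(\mu,\Sigma)+F^\top PF.\tag{5}$$
We define the *variational Riccati map* by $\mathcal R_\mu(P)=\varepsilon(\Sigma_{xx})^{-1}$. In blocks,
$$\begin{gathered}S=H_{uu}+B^\top PB,\qquad K=-S^{-1}(H_{ux}+B^\top PA),\\ \mathcal R_\mu(P)=H_{xx}+A^\top PA-K^\top SK.\end{gathered}\tag{6}$$
The conditional law of $u$ given $x$ has gain $K$ and covariance $\varepsilon S^{-1}$.

Stationarity of (3) in the center reads
$$g_k+F^\top P_{k+1}(F\mu_k-\alpha_{k+1})=0.\tag{7}$$
If the costs are even and $\alpha_T=0$, strict convexity in $\mu$ forces $\mu_k=0$ for all $k$. The recursion of [1] is then exactly the iteration of $\mathcal R_0$.

**Lemma 1.** *For every $\mu$ and $P\succ0$, equation (5) has exactly one solution $\Sigma\succ0$. It is a nondegenerate global minimizer of $\Psi$ and depends smoothly on $(\mu,P)$. Moreover $H\succ0$, the number $\gamma=1-\lambda_{\min}(H\Sigma)/\varepsilon$ lies in $[0,1)$, and*
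$$F\Sigma F^\top\preceq\gamma\,\varepsilon P^{-1},\qquad\operatorname{tr}(H\Sigma)\le\varepsilon n.\tag{8}$$

The proof is in Appendix A.

### B. A Dissipation Inequality

For positive definite $P,P'$, let $\lambda_i$ be the eigenvalues of $P^{-1}P'$ and set
$$\operatorname{dist}(P,P')=\Big(\sum_i\log^2\lambda_i\Big)^{1/2},\qquad\mathsf D(P,P')=\sum_i\big(\lambda_i^{1/2}+\lambda_i^{-1/2}-2\big).$$
The first quantity is the Riemannian distance. Its closed balls are compact and geodesically convex [17, Ch. 6]. The second is nonnegative and vanishes only when $P=P'$. Both are invariant under congruence and inversion.

All our results rest on the following theorem, proved in Appendix A.

**Theorem 1.** *Let $(\mu,P)$ and $(\mu',P')$ be arbitrary, with associated $(\Sigma,g,\gamma)$ and $(\Sigma',g',\gamma')$. There is a coupling of $Z\sim\mathcal N(\mu,\Sigma)$ and $Z'\sim\mathcal N(\mu',\Sigma')$ such that the nonnegative quantity*
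$$r=\mathbb E\langle\nabla\ell(Z)-\nabla\ell(Z'),Z-Z'\rangle$$
*satisfies*
$$r+\varepsilon\,\mathsf D(\Sigma,\Sigma')\le\varepsilon\sqrt{\gamma\gamma'}\,\mathsf D(P,P')+\langle g-g',\mu-\mu'\rangle.\tag{9}$$
*Moreover, $\mathsf D(\mathcal R_\mu(P),\mathcal R_{\mu'}(P'))\le\mathsf D(\Sigma,\Sigma')$. For a common center $\mu$,*
$$\operatorname{dist}\big(\mathcal R_\mu(P),\mathcal R_\mu(P')\big)\le\sqrt{\bar\gamma}\,\operatorname{dist}(P,P'),\tag{10}$$
*where $\bar\gamma<1$ is the maximum of $\gamma(\mu,\cdot)$ on the geodesic from $P$ to $P'$.*

In (9), $\mathsf D$ acts as a storage function and $\langle g-g',\mu-\mu'\rangle$ as a supply rate. By (10), for given centers, errors made in computing the matrices $P_k$ are never amplified by subsequent steps, even when the costs vary with time.

### C. The Stationary Equation

**Theorem 2.** *Fix $\ell$, $\mu$ and $\varepsilon>0$. The map $\mathcal R_\mu$ has a fixed point $P_\infty\succ0$ if and only if $(A,B)$ is stabilizable. In that case:*

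1. *For every $P\succ0$ there is $\rho<1$ such that $\operatorname{dist}(\mathcal R_\mu^j(P),P_\infty)\le\rho^j\operatorname{dist}(P,P_\infty)$ for all $j$. In particular, the fixed point is unique.*
2. *The gains converge to a matrix $K_\infty$, and $A+BK_\infty$ has spectral radius less than one.*

The proof is in Appendix B. For even costs and $\alpha_T=0$, the theorem applies to the unmodified algorithm of [1], at every temperature and for every $P_T$.

### D. Nonlinear Control-Affine Dynamics

Now replace $Fz$ by $f(x)+Bu$ in (3), take $\alpha_T=0$, and minimize over centered Gaussians. For smooth odd $f$ and quadratic $\ell$, the stationarity condition is the variational backward Riccati equation of [1] with zero means.

**Corollary 1.** *Let $\ell$ be even, $(A,B)$ stabilizable, $P_T\succ0$ and $\varepsilon>0$. There is $\kappa>0$ with the following property. If $f$ is odd and measurable, and $|f(x)-Ax|\le\kappa|x|$ for all $x$, then:*

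1. *every step of the centered recursion has a unique minimizer;*
2. *the recursion converges geometrically;*
3. *its limiting gain $K$ makes $x\mapsto f(x)+BKx$ globally exponentially stable.*

*If $\ell$ is homogeneous of degree two, $\kappa$ can be chosen independently of $\varepsilon$.*

This is also proved in Appendix B.

## III. VARIATIONAL CONTROL ALONG A NOMINAL TRAJECTORY

### A. Choice of the Centers

Rule (7) centers $q_k$ near the minimizer of the cost-to-go, which the system may never visit. For costs that are not even, this rule can have several stationary solutions, or none (Section IV). We therefore keep the covariance equation (5) and center the Gaussians on a trajectory of the system. In this section the costs may depend on $k$, and stabilizability is not required.

Let $\mu=(\mu_0,\dots,\mu_T)$, where $\mu_k=(\bar x_k,\bar u_k)$ for $k<T$ and $\mu_T=\bar x_T$. Running $P_k=\mathcal R_{\mu_k}(P_{k+1})$ backward from $P_T$, with cost $\ell_k$ at step $k$, produces $\Sigma_k,g_k,H_k,K_k,S_k$. Set
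$$g_T=\nabla L(\mu_T),\qquad\mathbf g(\mu)=(g_0,\dots,g_T).$$
Let $\mathcal M$ be the affine space defined by $\bar x_0=x_0$ and $\bar x_{k+1}=F\mu_k$. We seek $\mu$ such that
$$\mu\in\mathcal M,\qquad\langle\mathbf g(\mu),\mu'-\mu\rangle=0\quad\text{for all }\mu'\in\mathcal M.\tag{11}$$
In words, $\mu$ is the optimal noise-free trajectory for the costs smoothed by its own covariances $\Sigma_k$.

Since $g_k$ depends only on the centers at times $k$ and later, $\mathbf g$ is in general not a gradient. It is nevertheless monotone.

Fix $\eta>0$ and let $\Pi$ be the orthogonal projection onto $\mathcal M$. Consider the iteration
$$\mu^j=(I+\eta\mathbf g)^{-1}(y^j),\qquad y^{j+1}=y^j-\mu^j+\Pi(2\mu^j-y^j).\tag{12}$$
The projection is an LQR tracking problem. The resolvent is *one backward pass of variational dynamic programming*. It sets $\mu_T=(I+\eta P_T)^{-1}(y_T+\eta P_T\alpha_T)$ and then solves, for $k=T-1,\dots,0$,
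$$\min_{\mu_k,\Sigma_k}\ \Psi_k(\mu_k,\Sigma_k;P_{k+1})+\frac1{2\eta}|\mu_k-y_k|^2.$$
Each of these problems is strictly convex in $(\mu_k,\Sigma_k^{1/2})$. Its first-order conditions are (5) and $\mu_k+\eta g_k=y_k$.

**Theorem 3.** *The map $\mathbf g$ is strictly monotone, and (11) has exactly one solution. For every $\eta>0$ and every $y^0$, the iterates $\mu^j$ converge to it.*

*Suppose moreover that $L$ and all the $\ell_k$ are $a$-strongly convex with $b$-Lipschitz gradients, and take $\eta=1/\sqrt{ab}$. Then the convergence is geometric with ratio $\sqrt b/(\sqrt a+\sqrt b)$, whatever the values of $T$, $\varepsilon$, $A$ and $B$.*

The proof is in Appendix C. The ratio is the one known for ordinary convex minimization [18], so adapting the covariances does not degrade this guarantee.

### B. Performance of the Policy

With $\mu$ the solution of (11), define the policy
$$\pi:\qquad u_k\sim\mathcal N\big(\bar u_k+K_k(x_k-\bar x_k),\ \varepsilon S_k^{-1}\big).\tag{13}$$
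If the costs are even and $x_0=\alpha_T=0$, then $\mu=0$ and $\pi$ is the policy of [1].

We call a policy *affine Gaussian* if each control is an affine function of the past states and controls and of the current state, plus an independent nondegenerate Gaussian noise. We assume
$$C\preceq\varepsilon P_{k+1}^{-1}-F\Sigma_kF^\top,\qquad 0\le k<T.\tag{14}$$
The right-hand side does not depend on $C$, and it is positive definite by (8).

**Theorem 4.** *Assume (14), and let $z_k$ be the closed-loop process under $\pi$. Then $\operatorname{Cov}(z_k)\preceq\Sigma_k$ for all $k<T$, and the following bounds hold.*

1. *Let $H_k^0\succeq0$ be such that $\ell_k-\frac12|\cdot|^2_{H_k^0}$ is convex; $H_k^0=0$ is always allowed. For every affine Gaussian policy $\pi'$,*
$$J_\varepsilon(\pi)-J_\varepsilon(\pi')\le\sum_{k<T}\operatorname{tr}\big[(H_k-H_k^0)(\Sigma_k-\operatorname{Cov}(z_k))\big]\le\varepsilon dT.\tag{15}$$
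2. *For every causal policy $\pi'$, possibly nonlinear or deterministic,*
$$J_0(\pi)-J_0(\pi')\le\varepsilon\big((d+m)T+d/2\big).\tag{16}$$

The proof is in Appendix D.

### C. Discussion

The inequality $\operatorname{Cov}(z_k)\preceq\Sigma_k$ explains why fitting under $q_k$ works. The scheme automatically averages over a distribution that is wider than the closed-loop law, and convexity then does the job of a concentrability coefficient.

The middle term of (15) can be computed from the solution, and it vanishes for quadratic costs with $H_k^0=\nabla^2\ell_k$. Bound (15) measures the loss caused by the greedy backward recursion. It does not measure the loss caused by restricting to Gaussian policies.

*Remark 1.* Condition (14) asks that the temperature cover the noise. Suppose that $(A,B)$ is stabilizable and $aI\preceq\nabla^2\ell_k\preceq bI$. Comparison with the LQR of weight $bI$ gives $P_k\preceq\bar pI$, with $\bar p$ independent of $T$, $\varepsilon$ and $\mu$. Then $1-\gamma_k\ge a/(b+\bar p\|F\|^2)$. By (8), condition (14) holds as soon as
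$$\varepsilon\ge\bar p\,(b+\bar p\|F\|^2)\,\|C\|/a.$$

## IV. SHARPNESS AND LIMITS OF THE RESULTS

### A. The Contraction

*a) The order is not preserved.* Take $d=2$, $A=I$, $B=0$, $\mu=0$, $\ell=\frac14|x|^4+\frac12u^2$ and $P=\operatorname{diag}(p,1)$. By uniqueness and symmetry, $\Sigma_{xx}=\operatorname{diag}(s_1,s_2)$, where
$$\varepsilon/s_1=p+3s_1+s_2,\qquad\varepsilon/s_2=1+s_1+3s_2.$$
The second equation makes $s_2$ a strictly decreasing function of $s_1$. The first gives $s_1\to0$ as $p\to\infty$. Hence $\mathcal R_0(P)_{22}=\varepsilon/s_2$ is smaller for large $p$ than for $p=1$.

*b) The square root in (10) is needed.* Take $d=m=1$, $A\ne0$, $B=0$, $\mu=0$ and $\ell=|x|+\frac12u^2$. Then $R=\mathcal R_0(P)$ solves $R=c\sqrt R+A^2P$ for a constant $c>0$, and $\gamma=A^2P/R$ ranges over $(0,1)$. Differentiating gives
$$\frac{\mathrm d\log R}{\mathrm d\log P}=\frac{2\gamma}{1+\gamma},$$
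which agrees with $\sqrt\gamma$ to first order at $\gamma=1$.

### B. The Performance Bound

The bound $\varepsilon dT$ in (15) cannot be replaced by $\theta\varepsilon dT$ with a constant $\theta<1$. Take $A$, $B$, $C$, $x_0$ and $\alpha_T$ equal to zero, $\varepsilon=1$, $m=\lceil\sqrt d\rceil$, and $\ell=\max(|x|,|u|)$.

By uniqueness and rotation invariance, $\Sigma=\operatorname{diag}(\sigma^2I_d,\tau^2I_m)$. Equation (5) reads $H\Sigma=I$. The traces of its diagonal blocks give
$$\mathbb E_q\big[|x|\mathbf 1_{|x|>|u|}\big]=d,\qquad\mathbb E_q\big[|u|\mathbf 1_{|u|>|x|}\big]=m.$$
The first identity implies $\sigma\sqrt d\ge d$.

Suppose that $\tau\sqrt m\le(1-\beta)d$ for some $\beta>0$ and arbitrarily large $d$. Gaussian concentration gives $q(|u|>|x|)\le2e^{-cm}$. The second identity and Cauchy-Schwarz then give $m\le\sqrt2\,d\,e^{-cm/2}$, which is false for large $d$. Hence $\mathbb E|u|\ge(1-o(1))d$.

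In closed loop $x_k=0$, so the stage cost is $\mathbb E|u|$. Using $u/d$ in place of $u$ saves $(1-1/d)\mathbb E|u|$ and loses an entropy $m\log d=o(d)$. The gap per step is thus at least $(1-o(1))d$.

### C. The Assumptions

*a) The original rule for the centers.* Take $d=m=\varepsilon=1$, $A=1/2$, $B=0$ and $\ell=e^{x-b}-x+\frac12u^2$. A stationary solution $(\alpha,P)$ of (5) and (7) satisfies
$$h=e^{\alpha-b+1/(2P)},\qquad h=3P/4,\qquad h-1=P\alpha/4,$$
where $h=H_{xx}$. With $t=1/h$, this reduces to
$$b=3-\tfrac{21}8t+\log t.$$
The right-hand side is strictly concave, tends to $-\infty$ at both ends, and has maximum $2+\log(8/21)\in(0,2)$. There are therefore two stationary solutions for $b=0$ and none for $b=2$.

*b) Strongly nonlinear dynamics.* Take $f(x)=2\sin x$, $B=1$, $\ell=\frac12(x^2+u^2)$, $P_T=1$ and $\varepsilon\ge100$. Put $p=P_{k+1}$ and $s=\varepsilon/P_k$. The centered equations of [1] become
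$$K_k=-\frac{2p}{1+p}e^{-s/2},\qquad P_k=1+4pe^{-2s}+\frac{4p^2}{1+p}(s-1)e^{-s}.$$
If $p\le2$, every positive solution has $P_k\le10$. Hence $s\ge10$, and this in turn gives $P_k\le2$. By induction $|K_k|\le2e^{-5}$ for all $k$. Thus $f'(0)+K_k>1$, and the mean feedback leaves the origin unstable. Corollary 1 cannot extend to all odd Lipschitz dynamics.

## V. CONCLUSION

For linear systems, the Gaussian KL projection of [1] preserves the contraction, convergence and stability properties of the Riccati equation over all coercive convex costs of at most exponential growth. Centered on a nominal trajectory, it gives a policy that is computed by a globally convergent method. Under (14), the loss of this policy against affine Gaussian policies is at most $\varepsilon d$ per step.

Our result for nonlinear dynamics is perturbative, and the performance bounds do not cover noise above the threshold (14). Identifying large nonlinear classes that satisfy (9), and finding an analogue of (9) for Gaussian mixtures, remain open.

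## APPENDIX A: PROOF OF LEMMA 1 AND THEOREM 1

*a) Preliminaries.* By (4), the vector $\nabla\ell(Z)-g-H(Z-\mu)$ is orthogonal to all affine functions of $Z$. If $(Z,Y)$ is jointly Gaussian, then $\mathbb E[Y\mid Z]$ is affine. We obtain Stein's identity in the form
$$\mathbb E\langle\nabla\ell(Z),Y\rangle=\langle g,\mathbb EY\rangle+\mathbb E\langle H(Z-\mu),Y\rangle.\tag{17}$$

A coercive convex function satisfies $\ell(z)\ge c|z|-c'$ for some $c>0$. Since $\mathbb E|Z|\ge\max\big(|\mu|,\sqrt{2\|\Sigma\|/\pi}\big)$, we get, with new constants,
$$\Phi(\mu,\Sigma)\ge c\big(|\mu|+\|\Sigma\|^{1/2}\big)-c'.\tag{18}$$

For $v\ne0$, the number $v^\top Hv$ is the integral of a positive Gaussian density against the nonnegative measure $\partial_v^2\ell$. If it vanished, $\ell$ would be affine on the lines parallel to $v$, contradicting coercivity. Hence $H\succ0$.

*b) Proof of Lemma 1.* By (18), $\Psi\to+\infty$ when $\Sigma$ leaves every compact subset of the positive definite cone. So a minimizer exists.

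Write $\Sigma=U^2$ with $U\succ0$, which is a smooth change of variables. With $\xi\sim\mathcal N(0,I)$,
$$\Psi=\mathbb E\,\ell(\mu+U\xi)+\tfrac12\mathbb E|FU\xi|_P^2-\varepsilon\log\det U.$$
The first two terms are convex in $U$, and the third has a positive definite Hessian. The stationary point is therefore unique and nondegenerate. The implicit function theorem gives smoothness.

Let $V=P^{1/2}F\Sigma^{1/2}$. Equation (5) gives
$$V^\top V=\varepsilon I-\Sigma^{1/2}H\Sigma^{1/2}\preceq\gamma\varepsilon I.$$
Since $V^\top V\succeq0$, we get $\gamma\ge0$ and $\operatorname{tr}(H\Sigma)\le\varepsilon n$. Since $H\succ0$, we get $\gamma<1$. Finally $VV^\top\preceq\gamma\varepsilon I$, which is the first inequality of (8). ∎

We record a consequence. Averaging $\ell(y)\ge\ell(Z)+\langle\nabla\ell(Z),y-Z\rangle$ shows that, when (5) holds,
$$\ell(y)\ge\Phi(\mu,\Sigma)+\langle g,y-\mu\rangle-\varepsilon n\qquad\text{for all }y.\tag{19}$$

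*c) Proof of (9).* Write $\Sigma=UU^\top$ and $\Sigma'=U\Lambda U^\top$ with $\Lambda$ diagonal. Set
$$W=U\xi,\qquad W'=U\Lambda^{1/2}\xi,\qquad Z=\mu+W,\qquad Z'=\mu'+W'.$$
The cross-covariance of this coupling is the geometric mean of $\Sigma$ and $\Sigma'$. Convexity of $\ell$ gives $r\ge0$. A direct computation gives
$$\mathbb E\langle\Sigma^{-1}W-\Sigma'^{-1}W',W-W'\rangle=\operatorname{tr}\big[(I-\Lambda^{-1/2})(I-\Lambda^{1/2})\big]=-\mathsf D(\Sigma,\Sigma').$$

Let $Y=FW$ and $Y'=FW'$. Applying (17) to both gradients and then substituting (5),
$$\begin{aligned}r&=\langle g-g',\mu-\mu'\rangle+\mathbb E\langle HW-H'W',W-W'\rangle\\&=\langle g-g',\mu-\mu'\rangle-\varepsilon\mathsf D(\Sigma,\Sigma')-\mathbb E\langle PY-P'Y',Y-Y'\rangle.\end{aligned}$$

To bound the last term, choose coordinates in $\mathbb R^d$ in which $P=I$ and $P'=\operatorname{diag}(p_i)$. Put $a_i^2=\mathbb EY_i^2$ and $b_i^2=p_i\,\mathbb EY_i'^2$. By (8), $a_i^2\le\varepsilon\gamma$ and $b_i^2\le\varepsilon\gamma'$. By Cauchy-Schwarz and $a_i^2+b_i^2\ge2a_ib_i$,
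$$\begin{aligned}-\mathbb E(Y_i-p_iY_i')(Y_i-Y_i')&=(1+p_i)\,\mathbb EY_iY_i'-a_i^2-b_i^2\\&\le\big(p_i^{1/2}+p_i^{-1/2}-2\big)a_ib_i.\end{aligned}$$
The sum over $i$ is at most $\varepsilon\sqrt{\gamma\gamma'}\,\mathsf D(P,P')$, which proves (9).

*d) Marginalization.* The function $\psi(\lambda)=\lambda^{1/2}+\lambda^{-1/2}-2$ is nonnegative, decreasing on $(0,1]$ and increasing on $[1,\infty)$.

By the min-max principle, the $i$-th largest generalized eigenvalue of the pair $(\Sigma'_{xx},\Sigma_{xx})$ is at most that of $(\Sigma',\Sigma)$. Likewise, the $i$-th smallest is at least that of $(\Sigma',\Sigma)$. We match the eigenvalues above one from the top and those below one from the bottom. No eigenvalue is used twice, so
$$\mathsf D(\Sigma_{xx},\Sigma'_{xx})\le\mathsf D(\Sigma,\Sigma').$$
By invariance, the left-hand side equals $\mathsf D(\mathcal R_\mu(P),\mathcal R_{\mu'}(P'))$.

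*e) Proof of (10).* Since $\psi(e^t)=2\cosh(t/2)-2$,
$$\operatorname{dist}^2\le4\mathsf D\le\operatorname{dist}^2\cosh(\operatorname{dist}/2).$$
Cut the geodesic from $P$ to $P'$ into pieces of equal length $h$. By (9) with $\mu=\mu'$, the images of consecutive endpoints are at distance at most $h\sqrt{\bar\gamma\cosh(h/2)}$. Summing and letting $h\to0$ gives (10). We have $\bar\gamma<1$ because $\gamma$ is continuous and the geodesic is compact. ∎

## APPENDIX B: PROOF OF THEOREM 2 AND COROLLARY 1

*a) A fixed point is stabilizing.* For a gain $K$, let $G_K=\binom IK$. The Schur complement (6) satisfies
$$\mathcal R_\mu(P)\preceq G_K^\top HG_K+(A+BK)^\top P(A+BK)\tag{20}$$
for every $K$, with equality for the gain in (6). At a fixed point this is a Lyapunov equation with $G_K^\top HG_K\succ0$. So $A+BK_\infty$ is stable, and $(A,B)$ is stabilizable.

*b) Existence.* Taking $y=\mu$ in (19) gives $\Phi\le\ell(\mu)+\varepsilon n$. By (18), $\Sigma\preceq c_1I$ with $c_1$ independent of $P$. Hence $\mathcal R_\mu(P)\succeq(\varepsilon/c_1)I$.

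The growth assumption then gives $\mathbb E|\nabla\ell(Z)|^2\le c_2$, again independently of $P$. By the orthogonality used for (17), $\operatorname{tr}(H\Sigma H)\le c_2$. With (5), we obtain
$$\|H\|^2\le c_2\|\Sigma^{-1}\|\le\frac{c_2}\varepsilon\big(\|H\|+\|F\|^2\|P\|\big),$$
and so $\|H\|\le c_3(1+\|P\|^{1/2})$.

Suppose that $(A,B)$ is stabilizable. Choose $K$, $X\succ0$ and $\theta<1$ with $(A+BK)^\top X(A+BK)\preceq\theta X$. If $P\preceq tX$, then (20) gives
$$\mathcal R_\mu(P)\preceq\big(\theta t+c_4(1+\sqrt t)\big)X,$$
which is at most $tX$ for large $t$. The nonempty compact convex set $\{(\varepsilon/c_1)I\preceq P\preceq tX\}$ is therefore invariant. Brouwer's theorem gives a fixed point $P_\infty$.

*c) Convergence.* Let $\mathcal B$ be a closed Riemannian ball centered at $P_\infty$ and containing $P$. Set $\rho=\max_{\mathcal B}\sqrt\gamma<1$. By (10), $\mathcal R_\mu$ maps $\mathcal B$ into itself and is $\rho$-Lipschitz there. The gains converge by continuity. ∎

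*d) Proof of Corollary 1.* Take a ball $\mathcal B$ as above, of positive radius and containing $P_T$. For $P\in\mathcal B$ and $\kappa\le1$, one step minimizes
$$\Psi_f(\Sigma;P)=\Phi(0,\Sigma)+\tfrac12\mathbb E|f(x)+Bu|_P^2-\tfrac\varepsilon2\log\det\Sigma.$$
The middle term is nonnegative, and it is uniformly bounded at $\Sigma=I$. By (18), minimizers exist and lie in a compact set independent of $f$ and $P$.

The integrand differs from that of the linear system by $O(\kappa|z|^2)$, and derivatives in $\Sigma$ fall on the Gaussian density. Hence $\Psi_f\to\Psi$ in $C^2$ on compact sets of $(\Sigma,P)$ as $\kappa\to0$, uniformly in $f$.

The minimizer of $\Psi$ is unique and nondegenerate. For small $\kappa$ the same therefore holds for $\Psi_f$, and by the implicit function theorem the associated map tends to $\mathcal R_0$ in $C^1(\mathcal B)$. By Theorem 1, the differential of $\mathcal R_0$ has Riemannian norm at most $\rho<1$ on $\mathcal B$, and $\mathcal R_0$ maps $\mathcal B$ into a smaller concentric ball. For small $\kappa$, the perturbed map is thus a contraction of $\mathcal B$ into itself.

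Its fixed point and gain tend to $P_\infty$ and $K_\infty$ as $\kappa\to0$. The matrix $A+BK_\infty$ is a strict contraction for $|\cdot|_{P_\infty}$. For small $\kappa$ we therefore have $|f(x)+BKx|_{P_\infty}\le\rho'|x|_{P_\infty}$ for all $x$, with $\rho'<1$.

If $\ell$ is homogeneous of degree two, dividing $z$ by $\sqrt\varepsilon$ sets the temperature to one. This leaves $P$, $K$ and the sector bound unchanged. ∎

## APPENDIX C: PROOF OF THEOREM 3

*a) Monotonicity.* Take two sequences of centers $\mu$ and $\mu'$. For $k<T$, let $r_k$ be given by Theorem 1 and let $D_k=\mathsf D(\Sigma_k,\Sigma_k')$. Set $r_T=|\mu_T-\mu_T'|_{P_T}^2$ and $D_T=0$. Both recursions start from $P_T$, so $\mathsf D(P_{k+1},P'_{k+1})\le D_{k+1}$ for all $k<T$. Summing (9) gives
$$\langle\mathbf g(\mu)-\mathbf g(\mu'),\mu-\mu'\rangle\ge\sum_{k=0}^Tr_k+\varepsilon D_0+\varepsilon\sum_{k=1}^{T-1}\Big(1-\sqrt{\gamma_{k-1}\gamma'_{k-1}}\Big)D_k.\tag{21}$$
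The right-hand side is nonnegative. If the left-hand side vanishes, then $\Sigma_k=\Sigma_k'$ for all $k$. Strict convexity of $L$ and of each $\Phi_k(\cdot,\Sigma_k)$ then gives $\mu=\mu'$. So $\mathbf g$ is strictly monotone, and (11) has at most one solution.

*b) Existence.* Fix $\mu^\circ\in\mathcal M$. By (19), Jensen's inequality and convexity of $L$,
$$\langle\mathbf g(\mu),\mu-\mu^\circ\rangle\ge\sum_{k<T}\big(\ell_k(\mu_k)-\ell_k(\mu_k^\circ)-\varepsilon n\big)+L(\mu_T)-L(\mu_T^\circ).$$
This is positive for large $|\mu|$. The component of $\mathbf g$ tangent to $\mathcal M$ is continuous and points outward on a large sphere centered at $\mu^\circ$. By Brouwer's theorem it has a zero.

*c) Convergence.* We use the theorem of Lions and Mercier [15]. If two maximal monotone operators on a Euclidean space have a sum with a zero, then the Douglas-Rachford sequence $y^j$ converges for every step size, and the first resolvent maps its limit to a zero of the sum.

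Here $\mathbf g$ is maximal monotone, being continuous, monotone and everywhere defined. The second operator is the normal cone of $\mathcal M$, whose resolvent is $\Pi$. Resolvents are nonexpansive, so $\mu^j$ converges to the solution of (11), at least as fast as $y^j$ converges.

*d) Rate.* An $a$-strongly convex function with $b$-Lipschitz gradient satisfies [19, Thm. 2.1.12]
$$\langle\nabla\ell(z)-\nabla\ell(z'),z-z'\rangle\ge\frac{ab\,|z-z'|^2+|\nabla\ell(z)-\nabla\ell(z')|^2}{a+b}.$$
Apply this inside each $r_k$, and use Jensen's inequality and (21). With $v=\mu-\mu'$ and $w=\eta(\mathbf g(\mu)-\mathbf g(\mu'))$, we get
$$\langle v,w\rangle\ge\frac{\sqrt{ab}}{a+b}\big(|v|^2+|w|^2\big),\qquad\text{hence}\qquad|v-w|\le\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\,|v+w|.$$
So the reflection $2(I+\eta\mathbf g)^{-1}-I$ contracts by this factor. The map $y^j\mapsto y^{j+1}$ is the average of the identity and of this reflection followed by the isometry $2\Pi-I$. Its Lipschitz constant is therefore at most $\sqrt b/(\sqrt a+\sqrt b)$. ∎

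## APPENDIX D: PROOF OF THEOREM 4

*a) Covariance domination.* Let $G_k=\binom I{K_k}$ and $X_k=x_k-\bar x_k$. Let $e_k=\sqrt\varepsilon S_k^{-1/2}\xi_k$, with independent standard Gaussians $\xi_k$. Under $\pi$,
$$z_k=\mu_k+W_k,\qquad W_k=G_kX_k+(0,e_k),\qquad X_{k+1}=FW_k+\nu_k.$$
Put $\Delta_k=\varepsilon P_k^{-1}-\operatorname{Cov}(X_k)$. Since $\Sigma_k=\varepsilon G_kP_k^{-1}G_k^\top+\operatorname{diag}(0,\varepsilon S_k^{-1})$, we have
$$\Omega_k:=\Sigma_k-\operatorname{Cov}(z_k)=G_k\Delta_kG_k^\top,$$
$$\Delta_{k+1}=\big(\varepsilon P_{k+1}^{-1}-F\Sigma_kF^\top-C\big)+F\Omega_kF^\top.$$
As $\Delta_0\succ0$, condition (14) and induction give $\Delta_k\succeq0$ and $\Omega_k\succeq0$.

The equality case of (20) gives $G_k^\top H_kG_k\preceq P_k$. Together with $\Delta_k\preceq\varepsilon P_k^{-1}$, this yields
$$\operatorname{tr}(H_k\Omega_k)\le\operatorname{tr}(P_k\Delta_k)\le\varepsilon d,$$
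which proves the last inequality of (15).

*b) Comparison of the stage costs.* Drive an affine Gaussian policy $\pi'$ with the same noises $(\xi_k,\nu_k)$. Its exploration noise can be written $\sqrt\varepsilon S_k^{-1/2}N_k\xi_k$ with $N_k$ symmetric positive definite. Its entropy at step $k$ then exceeds that of $\pi$ by $\log\det N_k$.

Let $\delta_k=z_k'-z_k=(\delta x_k,\delta u_k)$. Then $\delta x_0=0$ and $\delta x_{k+1}=F\delta_k$.

Take $\zeta_k\sim\mathcal N(0,\Omega_k)$ independent of everything else, so that $\hat z_k=z_k+\zeta_k$ has law $q_k$. Convexity of $\ell_k-\frac12|\cdot|_{H_k^0}^2$ gives the two inequalities
$$\mathbb E\ell_k(z_k')\ge\mathbb E\ell_k(\hat z_k)+\mathbb E\langle\nabla\ell_k(\hat z_k),\delta_k-\zeta_k\rangle+\tfrac12\mathbb E|\delta_k-\zeta_k|^2_{H_k^0},$$
$$\mathbb E\ell_k(\hat z_k)\ge\mathbb E\ell_k(z_k)+\tfrac12\operatorname{tr}(H_k^0\Omega_k).$$
By independence, $\mathbb E|\delta_k-\zeta_k|^2_{H_k^0}\ge\operatorname{tr}(H_k^0\Omega_k)$. All variables are jointly Gaussian, so (17) applies and gives
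$$\mathbb E\ell_k(z_k')-\mathbb E\ell_k(z_k)\ge\langle g_k,\mathbb E\delta_k\rangle+\mathbb E\langle H_kW_k,\delta_k\rangle-\operatorname{tr}\big[(H_k-H_k^0)\Omega_k\big].\tag{22}$$
With $c_k=\mathbb E\langle P_kX_k,\delta x_k\rangle$, convexity of $L$ gives
$$\mathbb EL(x_T')-\mathbb EL(x_T)\ge\langle g_T,\mathbb E\delta x_T\rangle+c_T.\tag{23}$$

*c) Telescoping.* The mean trajectory of $\pi'$ lies in $\mathcal M$. By (11), the terms containing $g_k$ in (22) and (23) sum to zero.

The block form (6) gives
$$\langle\varepsilon\Sigma_k^{-1}W_k,\delta_k\rangle=\langle P_kX_k,\delta x_k\rangle+\langle S_ke_k,\delta u_k-K_k\delta x_k\rangle.$$
The only part of $\delta u_k-K_k\delta x_k$ that depends on $\xi_k$ is $\sqrt\varepsilon S_k^{-1/2}(N_k-I)\xi_k$. The last term therefore has expectation $\varepsilon\operatorname{tr}(N_k-I)$.

Since $\nu_k$ is independent of $\delta_k$, we also have $\mathbb E\langle P_{k+1}FW_k,F\delta_k\rangle=c_{k+1}$. Hence, by (5),
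$$\mathbb E\langle H_kW_k,\delta_k\rangle=c_k-c_{k+1}+\varepsilon\operatorname{tr}(N_k-I).$$
Sum (22) and (23), use $c_0=0$, and subtract the entropies:
$$J_\varepsilon(\pi')-J_\varepsilon(\pi)\ge\varepsilon\sum_{k<T}\big(\operatorname{tr}(N_k-I)-\log\det N_k\big)-\sum_{k<T}\operatorname{tr}\big[(H_k-H_k^0)\Omega_k\big].$$
The first sum is nonnegative. This proves (15).

*d) Arbitrary policies.* Let $\pi'$ be causal with $J_0(\pi')<\infty$. By coercivity its trajectory is integrable, and its mean $\mu'$ lies in $\mathcal M$. Jensen's inequality and (19) give
$$\mathbb E\ell_k(z_k')\ge\ell_k(\mu_k')\ge\Phi_k(\mu_k,\Sigma_k)+\langle g_k,\mu_k'-\mu_k\rangle-\varepsilon n.$$
Moreover $\Phi_k(\mu_k,\Sigma_k)=\mathbb E\ell_k(\hat z_k)\ge\mathbb E\ell_k(z_k)$.

At the final time, $\mathbb EL(x_T')\ge L(\mu_T)+\langle g_T,\mu_T'-\mu_T\rangle$. Since $\Delta_T\succeq0$, we also have $\mathbb EL(x_T)\le L(\mu_T)+\varepsilon d/2$. Summing these inequalities and using (11) proves (16). ∎
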